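# Guaranteed Detection of Evaders of Unknown Speed with Short Sensors using Drifting Pincer Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders start in a disk of radius $R_0$, and a team of sweepers with fan-shaped sensors must detect all of them. Existing protocols are tuned to a known bound on the evaders' speed. We determine the cost of doing without this bound, in the limit of short sensors with a fixed area sweep rate to which sensor rotation contributes negligibly. Let $W$ be the critical evader speed. We construct a single protocol that detects the evaders of every speed $w<W$ by time $2R_0/(W-w)$. We prove that no protocol that succeeds against all these speeds is faster at even one of them. When $w$ is known, the optimal time is only logarithmic in $1/(W-w)$, so the cost is exponential. If the guarantee is required only up to speed $(1-\delta)W$, then as $\delta\to0$ the best time for a fixed $w$ improves by $\Theta(\delta^{1/3})$, and the best competitive ratio is asymptotic to $\ln(1/\delta)/\ln\ln(1/\delta)$.

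## I. Introduction

**Motivation.** A team of $n$ sweepers has to find every evader that starts in a disk of radius $R_0$. The evaders are smart: they know the team's trajectories and may follow any path within their speed limit. Francos and Bruckstein [1] solve this task for fan-shaped sensors with spiral pincer sweeps. Their sweepers need neither the number of evaders nor their positions. They do need a bound $V_T$ on the evaders' speed, which sets the pitch of the spirals and the inward step after each sweep.

We ask how far this last requirement can be removed. A cautious team could tune the protocol of [1] to the highest speed it can handle. However, the sweep time diverges as the design speed approaches its critical value, and an evader that simply stands at the center is found last. It is therefore not evident that one protocol can give a finite detection time for every subcritical speed. We show that this is possible for short sensors, and we find the optimal times.

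**Unknown speeds in practical search missions.** A missing person may be immobile, walking or in a vehicle. A planner wants to find a slow target early while keeping the guarantee against a fast one. Our results measure the conflict between these aims.

**Overview of related research.** The search for a target that flees from a known area goes back to Koopman [2]. McGee and Hedrick [3] design guaranteed search patterns for disk sensors. Francos and Bruckstein derive an area bound on the critical speed and analyze pincer sweeps with line sensors in [4], and compare them with same-direction sweeps in [5]. Washburn [6] and Boergens [7] study barriers against informed intruders. All these guarantees concern one known evader speed.

Bressan, Chiri and Salehi [8] study a continuum model in which a set spreads and a controller pushes its boundary back with bounded effort. The plans of Section IV are motions of this kind. Coleman et al. [9] study competitive search for a target of unknown speed that moves away from the origin along a line.

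**Contributions.** All results hold in the short-sensor limit defined in Section II, where $W$ denotes the critical evader speed.

- Every protocol that succeeds against all speeds below $W$ needs time at least $2R_0/(W-w)$ against speed $w$, for each $w<W$ (Theorem 1).
- A drifting pincer protocol attains this time for all $w<W$ at once. Tuned to a design speed below $W$, it keeps this upper bound for slower evaders and is also time-optimal at the design speed (Theorem 2).
- If the guarantee is required only up to $(1-\delta)W$, the time that can be saved at a fixed $w$ is of exact order $\delta^{1/3}$ as $\delta\to0$ (Theorem 3).
- For speeds in $[0,(1-\delta)W]$, we find the asymptotics of the optimal competitive ratio as $\delta\to0$ (Theorem 4).

**Paper Organization.** Section II sets up the model. Section III proves the lower bound. Section IV presents the matching protocols and numerical values. Section V lists open questions.

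## II. Search Problem Formulation for Evaders of Unknown Speed

Each sensor is a closed circular sector of radius $2r$ and half-angle $\alpha\in[0,\pi/2]$. Its diameter is $D=2r\max\{1,2\sin\alpha\}$. Its center moves at speed at most $V_s$, and it turns at angular speed at most $\Omega$. An *evader of speed $w$* is any $w$-Lipschitz path that starts in the initial disk. It is detected when it lies in a sensor. Trajectories are preprogrammed. This loses nothing, since a lone evader reveals no information before it is detected.

In the *short-sensor limit*, $n$, $\alpha$ and $R_0$ are fixed, and

$$r\to0,\qquad W:=\frac{nDV_s}{2\pi R_0}\ \text{ is fixed},\qquad \frac{r\Omega}{V_s}\to0. \tag{1}$$

The last condition says that turning adds negligibly to the speed of any point of a sensor. Up to scaling, (1) describes a fixed team that searches a large region for slow evaders. For $\alpha\le30^\circ$, $W$ is the value of $V_T$ at which $V_s$ equals the bound $V_{LB}=\pi R_0V_T/(nr)$ of [1].

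From now on we choose units with $R_0=W=1$. Thus $nDV_s=2\pi$, and time is measured in units of $R_0/W$.

A *protocol* specifies a motion of the team for each $r$ in a sequence satisfying (1). Let $T_r(w)$ be the infimum of the times by which all evaders of speed $w$ are detected, and put

$$T(w)=\limsup_{r\to0}T_r(w).$$

A protocol *covers* the speed $V$ if $T_r(V)<\infty$ for all small $r$. It is *universal* if it covers every $V<1$.

The benchmark is the optimal time when the speed is known,

$$T^*(w)=\int_0^1\frac{\rho\,d\rho}{1-w\rho}=\frac{-\ln(1-w)-w}{w^2}, \tag{2}$$

with $T^*(0)=1/2$ and $T^*(1)=\infty$. It follows from the usual balance of areas [4], [8], and we do not claim it as new. Its optimality is recovered below from Lemma 1 and Theorem 2.

We write $|X|$ for area, $\operatorname{Per}X$ for perimeter, and $B(o,\rho)$ for a closed disk.

**Comparison to related research.** For $\alpha\le30^\circ$, the radius recursion of [1] with design speed $V$ becomes $\dot R=V-1/R$ in the limit (1). Its sweep time is $T^*(V)$. Since its sweeps are concentric, it takes just as long against every slower speed. A drifting spiral protocol for one formation and one known speed appears in [10]. Here the drift is chosen to serve all speeds at once. The area bounds of [1], [4] treat one speed at a time, whereas our lower bound couples two speeds.

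## III. Lower Bound on the Detection Time of Slow Evaders

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In the limit (1), if a protocol covers $V=1-\delta$, where $0<\delta<1$, then for every $w\in[0,V]$,*

$$(1-w)\,T(w)+C_0\big(\delta e^{T(w)}\big)^{1/3}\ge2. \tag{3}$$

*In particular, every universal protocol satisfies $T(w)\ge2/(1-w)$ for all $w\in[0,1)$.*

The idea is that fast evaders force the team to keep their region almost circular and to spend almost all its effort at the boundary. A slow evader is then safe as long as it can stay inside this moving disk. We first prove two lemmas.

### A. The Area Inequality

Put $h=r^{3/2}$. Let $S_j$ be the open $2h$-neighborhood of the set that the sensors cover during $[jh,(j+1)h]$. An evader of speed less than $2$ that is outside $S_j$ at time $jh$ is not detected during this interval.

The $2h$-neighborhood of a sensor is convex and has diameter $D+4h$. A moving convex set covers new area at a rate no greater than the boundary integral of the positive part of its normal velocity. Translation contributes at most $(D+4h)V_s$ to this integral, and rotation contributes $O(\Omega D^2)$. The initial area is $O(D^2)=o(h)$, and $h=o(D)$. Hence

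$$|S_j|\le qh,\qquad q=2\pi+o(1). \tag{4}$$

This is the only property of the sweepers that the lower bound uses.

Fix $V\in[0,2)$. An *evolving set* is a compact set $X(t)$ that loses $S_j$ at each time $jh$ and otherwise grows at speed $V$. That is, if no multiple of $h$ lies in $(s,t]$, then $X(t)$ is the closed $V(t-s)$-neighborhood of $X(s)$. Let $E(t)$ be the evolving set with $E(0)=B(0,1)\setminus S_0$. Every point of $E(t)$ is the position of an undetected evader of speed $V$.

For an evolving set and $jh\le t<(j+1)h$, define the corrected area and the isoperimetric deficit

$$a(t)=\frac{|X(t)|+q((j+1)h-t)}{\pi},\qquad \Delta(t)=\operatorname{Per}X(t)-2\sqrt{\pi|X(t)|}\ge0.$$

**Lemma 1.** *The function $a$ jumps only upward. Between multiples of $h$ it is absolutely continuous, and almost everywhere*

$$\dot a\ge2V\sqrt a-2(1+\eta)+V\Delta/\pi, \tag{5}$$

*where $\eta=\eta(r)\to0$ and the last term is omitted if $V=0$. If only a subset $S_j'\subset S_j$ is removed, the jump at $jh$ is at least $|S_j\setminus S_j'|/\pi$.*

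*Proof.* The statements about jumps follow from (4). Between jumps, the coarea formula for the distance function gives $\frac d{dt}|X|=V\operatorname{Per}X$. Since $|X|\ge\pi a-qh$, we have

$$\operatorname{Per}X\ge2\pi\sqrt a-2\sqrt{\pi qh}+\Delta.$$

This gives (5). ∎

For $E$ we have $a(0)\ge1$. Dropping $\Delta$ and integrating (5) shows that no protocol covers a speed above $1$, and that $T(w)\ge T^*(w)$ for $w<1$.

### B. Almost Circular Regions

We use Bonnesen's inequality [11]: a rectifiable Jordan curve of length $L$, enclosed area $A$, inradius $\rho_{\rm in}$ and circumradius $\rho_{\rm out}$ satisfies $L^2-4\pi A\ge\pi^2(\rho_{\rm out}-\rho_{\rm in})^2$. The following routine consequence allows holes and several components.

**Lemma 2.** *There is an absolute constant $C$ such that the following holds. Let $X$ be bounded and measurable, with $|X|=\pi\rho^2$, $1/2\le\rho\le2$, and $\Delta=\operatorname{Per}X-2\pi\rho<1$. Then for some point $o$,*

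$$|B(o,\rho-C\sqrt\Delta)\setminus X|+|X\setminus B(o,\rho+C\sqrt\Delta)|\le\Delta^2.$$

*Proof.* By approximation in measure and perimeter [12], we may assume that $X$ is bounded by finitely many disjoint smooth Jordan curves. Let their lengths be $L_i$ and their enclosed areas $A_i$, with $A_1$ the largest. Put $L=2\pi\rho$. The isoperimetric inequality gives

$$\frac{L^2}{4\pi}=|X|\le\sum_iA_i\le\sqrt{A_1}\,\frac{L+\Delta}{2\sqrt\pi}.$$

Hence $L-\Delta\le2\sqrt{\pi A_1}\le L_1\le L+\Delta$. The other curves have total length at most $2\Delta$, so they enclose total area at most $\Delta^2/\pi$. Outside them, $X$ agrees with the region enclosed by the first curve.

That region has $L_1^2-4\pi A_1\le4L\Delta$. By Bonnesen's inequality, its inradius and circumradius are both $\rho+O(\sqrt\Delta)$. Take $o$ to be the center of an incircle. It lies within $\rho_{\rm out}-\rho_{\rm in}$ of the circumcenter. ∎

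### C. Proof of Theorem 1

Let $\tau>0$, put $x=(\delta e^\tau)^{1/3}$, and suppose that

$$(1-w)\tau\le2-C_0x. \tag{6}$$

We show that $T_r(w)\ge\tau$ for all small $r$. This proves (3), because if (3) failed, some $\tau>T(w)$ would satisfy (6). The claim about universal protocols follows by letting $\delta\to0$.

All implied constants below are absolute and independent of $C_0$. Since $x\le2/C_0$ and $\delta\le x^3$, a large $C_0$ makes $x$ and $\delta$ as small as needed. Take $r$ so small that $T_r(V)<\infty$, $\eta\le\delta$ and $qh\le\delta$.

*Step 1: the total isoperimetric deficit is small.* Put $a_*=((1+\delta)/V)^2\le1+5\delta$. If the corrected area of $E$ ever exceeded $a_*$, then by Lemma 1 it would never decrease again. The set $E$ would never be empty, contradicting $T_r(V)<\infty$. Therefore $y=a_*-a$ satisfies $0\le y\le2$ and $y(0)\le5\delta$.

The function $y$ jumps only downward. Since $\sqrt a\ge\max\{1-y,0\}$, inequality (5) gives

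$$\dot y\le\frac{2y}{\sqrt{a_*}+\sqrt a}-\frac\Delta4\le y+y^2-\frac\Delta4.$$

Consequently

$$\frac d{dt}\Big(\frac{e^{-t}y}{1+y}\Big)\le-\frac{e^{-t}\Delta}{36}.$$

Integration yields

$$y(t)\le3e^{t-s}y(s)\quad(s\le t),\qquad\int_0^\infty e^{-t}\Delta(t)\,dt\le180\,\delta. \tag{7}$$

The first inequality also holds, with the same proof, for any evolving subset of $E$.

*Step 2: the region is close to a disk at closely spaced times.* Let $N=\lceil\tau/x\rceil+1$. For $1\le k\le N$, use (7) to choose $t_k\in((k-1)x,kx)$ with $e^{-t_k}\Delta(t_k)\le180\delta/x$. Put $t_0=0$ and

$$x_k=xe^{(t_k-\tau)/2},\qquad\text{so that}\qquad\delta e^{t_k}=x\,x_k^2.$$

Then $\tau<t_N<\tau+2x$, $t_k-t_{k-1}<2x$ and $x_k\le2x$. For $k\ge1$ we have $\Delta(t_k)=O(x_k^2)$ and $|E(t_k)|=\pi+O(x\,x_k^2)$. Lemma 2 gives points $o_k$ and an absolute constant $b$ such that

$$|B(o_k,1-bx_k)\setminus E(t_k)|+|E(t_k)\setminus B(o_k,1+bx_k)|=O(x_k^4). \tag{8}$$

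Set $o_0=0$, and note that $E(0)\subset B(o_0,1)$.

*Step 3: the center moves at speed at most about $1$.* Put $b_1=2b+2$. We claim that

$$|o_l-o_k|\le t_l-t_k+b_1x_l\qquad(0\le k<l\le N). \tag{9}$$

Let $\tilde E$ be the evolving set that starts at time $t_k$ from $E(t_k)\cap B(o_k,1+bx_k)$. By (7) and (8), its value of $y$ at $t_k$ is $O(x\,x_k^2)$. By (7), its value at $t_l$ is $O(x\,x_l^2)$. Thus $|E(t_l)\setminus\tilde E(t_l)|=O(x\,x_l^2)$.

The set $\tilde E(t_l)$ lies in $B(o_k,1+bx_k+t_l-t_k)$. By (8), this disk therefore contains all of $B(o_l,1-bx_l)$ except for area $O(x\,x_l^2)$. If (9) failed, the part left out would contain a disk of radius $x_l$. This is impossible for small $x$.

*Step 4: the team hardly sweeps the interior.* For $t\in[t_{k-1},t_k]$, define

$$B_k(t)=B\big(o_k,\,1-bx_k-V(t_k-t)\big),\qquad\sigma_k=\sum_{t_{k-1}<jh\le t_k}|S_j\cap B_k(jh)|.$$

The union $E(t)\cup B_k(t)$ grows at speed $V$ and loses only $S_j\setminus B_k(jh)$ at time $jh$. Its corrected area $a^+$ satisfies $a^+\ge a$, and (8) gives $a^+(t_k)\le a(t_k)+O(x_k^4)$. By Lemma 1 and the estimate in Step 1,

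$$a^+(t_k)-a^+(t_{k-1})\ge\frac{\sigma_k}\pi-\int_{t_{k-1}}^{t_k}(y+y^2)\,dt.$$

The left side is at most $y(t_{k-1})-y(t_k)+O(x_k^4)$. Summing over $k$ gives

$$\frac1\pi\sum_k\sigma_k\le y(0)+\int_0^{t_N}(y+y^2)\,dt+O\Big(\sum_kx_k^4\Big)=O(x^3). \tag{10}$$

Here we used $y(t)\le\min\{2,15\delta e^t\}$ and $\sum_ke^{2(t_k-\tau)}=O(1/x)$.

*Step 5: a slow path stays in the interior.* If the centers lay on a $1$-Lipschitz path $o(t)$, we could use the path $w\,o(t)+(1-w)\,o(\tau/2)$. To absorb the errors in (9), we use Kirszbraun's theorem [13]: a $1$-Lipschitz map from a subset of one Euclidean space into another extends to a $1$-Lipschitz map on the whole space.

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$\xi_k=\big(t_k+3b_1x_k,\ \sqrt{3b_1x}\;e_k\big)\in\mathbb R\times\mathbb R^{N+1}.$$

For $k<l$,

$$|\xi_l-\xi_k|^2=\big(t_l-t_k+3b_1(x_l-x_k)\big)^2+6b_1x\ge(t_l-t_k+b_1x_l)^2.$$

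If $t_l-t_k\ge1$, the inequality holds because $x_l-x_k\ge x_l/3$. Otherwise it holds because $2b_1x_l+b_1^2x_l^2\le6b_1x$.

By (9), the map $\xi_k\mapsto o_k$ is $1$-Lipschitz. Let $G$ be an extension of it, and define

$$z(t)=G\big(wt+(1-w)\tau/2,\ 0\big).$$

This path is $w$-Lipschitz. By (6), for $0\le k\le N$,

$$|z(t_k)-o_k|^2\le\big((1-w)|t_k-\tau/2|+O(x)\big)^2+O(x)\le1-\frac{C_0x}2+O(x).$$

Hence $|z(t_k)-o_k|\le1-C_0x/4+O(x)$. For large $C_0$, every path $z(t)+v$ with $|v|\le x$ therefore starts in the unit disk and lies in $B_k(t)$ throughout each interval $[t_{k-1},t_k]$.

Such an evader can be detected by time $\tau$ only if $z(jh)+v\in S_j$ for some $jh\le\tau$. By (10), these vectors $v$ form a set of area at most

$$qh+\sum_k\sigma_k=O(x^3)<\pi x^2.$$

Some evader of speed $w$ is thus undetected at time $\tau$. ∎

## IV. Drifting Pincer Sweep Strategies for Sweepers with Fan-Shaped Sensors

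### A. Plans and Pincer Trajectories

We first prescribe a moving region that is to contain the evaders, and then derive trajectories from it.

A *plan for speed* $V\in(0,1)$ is a continuous family of convex bodies $K(t)$, $0\le t<t^*$, that starts at the unit disk and shrinks to a point $K(t^*)$. On each interval $[0,t']$ with $t'<t^*$, its support function $p(\theta,t)$ must be smooth on each of finitely many closed time subintervals. It must also satisfy

$$p+p_{\theta\theta}>0,\qquad p_t\le V,\qquad\int_0^{2\pi}(V-p_t)(p+p_{\theta\theta})\,d\theta\le2\pi. \tag{11}$$

The integral equals $V\operatorname{Per}K-\frac d{dt}|K|$, the rate at which area has to be cleared.

**Lemma 3.** *Fix a plan for speed $V$, and fix $\lambda\in(0,1)$ and $\varepsilon>0$. For all small $r$, the team has a motion with $\Omega=O(V_s)$ that detects every evader of speed $\lambda V$ by time $t^*/\lambda+\varepsilon$. Any such evader that is undetected at a time $t\le t^*/\lambda$ lies within distance $\varepsilon$ of $K(\lambda t)$.*

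*Proof.* Replace $K(t)$, $V$ and $t^*$ by $K(\lambda t)$, $\lambda V$ and $t^*/\lambda$. The integral in (11) is then at most $2\pi\lambda$. Fix $t'<t^*$. Constants may now depend on the plan and on $t'$. Divide $[0,t']$ into short steps on which $p$ is smooth.

Consider a step $[t_0,t_0+\ell]$, and assume that all undetected evaders lie in $K(t_0)$ at its start. We show how to confine them to $K(t_0+\ell)$ at its end.

Near $\partial K(t_0)$, use as coordinates the normal angle $\theta$ of the nearest boundary point and the signed distance $s$, positive outside. Define the *depth*

$$d=V(t-t_0)-s.$$

The depth of an undetected evader starts nonnegative and never decreases.

Put $g(\theta)=V-p_t(\theta,t_0)\ge0$. By Taylor expansion, $\partial K(t_0+\ell)$ is the curve $s=\ell p_t(\theta,t_0)+O(\ell^2)$. An evader that ends the step outside $K(t_0+\ell)$, at angle $\theta$, therefore has final depth at most $\ell g(\theta)+C\ell^2$. It stays within $O(\ell)$ of $\partial K(t_0)$ during the step, so its angle varies by at most $C\ell$.

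Divide the angles into intervals $I$ of length between $\sqrt\ell$ and $2\sqrt\ell$. Let $I^+$ be $I$ extended by $C\ell$ at both ends, and put $d_I=\ell\max_Ig+C\ell^2$. The team treats the intervals one after another.

For even $n$, it forms two groups. Each group places diameters of its fans end to end along a normal line, covering a segment of length $H=nD/2$. In pass $i=0,1,\dots$, both segments occupy the depths $[iH,(i+1)H]$. They thus move outward at speed $V$, as in the spiral sweeps of [1]. In even passes the groups travel from the midpoint of $I^+$ to its two ends. In odd passes they return and meet. They stop when $(i+1)H\ge d_I$. For odd $n$, one group with $H=nD$ crosses all of $I^+$ in each pass.

Consider an evader whose angle stays in $I^+$ and whose depth before pass $i$ is at least $iH$. At some moment of the pass it has the same angle as one of the groups. It is then detected unless its depth exceeds $(i+1)H$. By induction, it is detected or finishes at depth greater than $d_I$. Hence no undetected evader ends the step outside $K(t_0+\ell)$.

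The groups move tangentially at speed $(1-o(1))V_s$ and turn at rate $O(V_s)$. For fixed $\ell$, the moves between passes and between intervals have bounded total length, so they take time $o(1)$ as $r\to0$. The time needed for the step is

$$\frac{\ell}{nDV_s}\Big(\int_0^{2\pi}g\,(p+p_{\theta\theta})\,d\theta+O(\sqrt\ell)\Big)+o(1)\le\ell\big(\lambda+O(\sqrt\ell)\big)+o(1).$$

This is less than $\ell$ if we choose first $\ell$ and then $r$ small enough. During each step, the undetected evaders stay within $O(\ell)$ of $K(t)$. It remains to finish the search after time $t'$.

### B. The End-game

Put $\varrho=\min\{\varepsilon,1\}/3$. Choose $t'$ so that $K(t)$ lies within $\varrho$ of the final point for all $t\ge t'$, and take that point as the origin. During $[t',t'+\varrho]$, all undetected evaders stay in $B(0,2\varrho)$.

Define an evader's depth as $\varrho+V(t-t')$ minus its abscissa. It is nondecreasing and stays in $[0,4\varrho]$. Sweep these depths as above, using straight vertical passes of length $4\varrho$. This takes time $16\varrho^2/(2\pi)+o(1)<\varrho$, and the same induction shows that every evader is detected. This completes the proof of Lemma 3. ∎

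### C. Analytical Sweep Time Analysis

**Theorem 2.** *In the limit (1), for every $V\in(0,1]$ there is a protocol such that, for all $w\le V$ with $0\le w<1$,*

$$T(w)\le M_V(w):=\min\Big\{T^*(V),\ \frac2{1-w}\Big\}.$$

*For $V=1$ this protocol is universal, and $T(w)=2/(1-w)$ for every $w\in[0,1)$.*

*Proof.* For $V<1$, let

$$K(t)=B\big((Vt,0),R(t)\big),\qquad\dot R=V-\frac1R,\qquad R(0)=1. \tag{12}$$

Here $p+p_{\theta\theta}=R$ and $V-p_t=1/R-V\cos\theta>0$, and the integral in (11) equals $2\pi$. So (12) is a plan, and it ends at $t^*=T^*(V)$. The drift costs nothing: it only moves effort from the front of the disk to the rear.

The rear point has abscissa $Vt-R(t)$, whose derivative is $1/R\ge1$. All points of $K(t)$ therefore have abscissa at least $t-1$. An evader of speed $w$ has abscissa at most $1+wt$. For $w\le\lambda V$, Lemma 3 gives

$$T_r(w)\le\min\Big\{\frac{T^*(V)}\lambda,\ \frac{2+\varepsilon}{\lambda-w}\Big\}+\varepsilon.$$

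Given $V\in(0,1]$, apply this with parameters $V_i\to V$, $V_i<1$, $\lambda_i\to1$ and $\varepsilon_i\to0$. If $V<1$, choose them with $\lambda_iV_i=V$. Let $i=i(r)$ tend to infinity so slowly that Lemma 3 applies and $r\Omega/V_s\to0$. This proves the upper bound. Equality for $V=1$ follows from Theorem 1. ∎

By (2), the universal time $2/(1-w)$ equals $(2e+o(1))\,e^{T^*(w)}$ as $w\to1$. It is exponential in the time needed when the speed is known.

We next show that the error term in Theorem 1 has the right order. Let $T_V(w)$ be the infimum of $T(w)$ over all protocols that cover $V$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, in the limit (1), for all $0<V=1-\delta<1$ and $0\le w\le V$, the time $T=T_V(w)$ satisfies*

$$c_0(\delta e^T)^{1/3}\le2-(1-w)T\le C_0(\delta e^T)^{1/3}.$$

*In particular, $T_V(w)=2/(1-w)-\Theta(\delta^{1/3})$ for fixed $w$ as $\delta\to0$.*

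*Proof.* The right inequality is Theorem 1. For the left one, let $c_0\le1/8$ be a constant to be chosen, and define $\tau$ and $\mu$ by

$$(1-w)\tau+c_0\mu^{1/3}=2,\qquad\mu=\delta e^\tau.$$

We must show that $T_V(w)\le\tau$.

It suffices to find a plan for speed $V$ that either ends by time $\tau$ or has its rear point strictly beyond $1+w\tau$ at time $\tau$. Indeed, we can then apply Lemma 3 to the plan for the pair $(V/\lambda,w/\lambda)$ and let $\lambda\to1$, since $\tau$ depends continuously on the pair.

If $\tau\ge T^*(V)$, the plan (12) works. Assume that $\tau<T^*(V)$. In (12), the function $u=1-R$ satisfies $\dot u=\delta+u/(1-u)$, so

$$u(t)\ge\delta(e^t-1). \tag{13}$$

In particular $\mu\le2$, and hence $\tau\ge1$. Let $\mu_0$ be a small absolute constant, fixed by the second case below.

*Case 1: $\mu\ge\mu_0$.* At time $\tau$, the rear point of (12) is beyond $1+w\tau$ by

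$$(1-w)\tau-2+u(\tau)-\delta\tau\ge\delta(e^\tau-1-\tau)-c_0\mu^{1/3}\ge\frac\mu4-c_0\mu^{1/3}.$$

This is positive if $c_0<\mu_0^{2/3}/4$.

*Case 2: $\mu<\mu_0$.* We briefly flatten the disk, which brings its rear point forward. Put $\beta=\mu^{1/3}/4$ and $f(t)=\max\{0,\ \beta-|t-\tau|/2\}$. Define

$$p(\theta,t)=\rho(t)+V\min\{t,\tau\}\cos\theta-f(t)\cos2\theta,$$

$$\rho=\sqrt{A+\tfrac32f^2},\qquad\dot A=2V\rho-2,\qquad A(0)=1.$$

This body has perimeter $2\pi\rho$ and area $\pi A$, so the integral in (11) equals $2\pi$. Until time $\tau-2\beta\ge\tau-1/2$, the plan agrees with (12). At that time (13) gives $A\le1-\mu/5$.

The flattening and its reversal last $4\beta$ in total. While $A\le1$, we have $\dot A\le\frac32\beta^2$. Thus $A$ grows by at most $6\beta^3<\mu/5$, and it stays below $1$.

For a bound in the other direction, $\dot A\ge2V\sqrt A-2$ implies $A\ge R^2$. The function $m=u+\delta$ satisfies $\dot m\le m+2m^2$ while $u\le1/2$, so $m/(1+2m)\le\delta e^t$. Hence $A=1-O(\mu)$ during the maneuver, and consequently $\dot\rho=O(\beta)$.

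We can now check the other two conditions of (11) for small $\mu_0$. First, $p+p_{\theta\theta}=\rho+3f\cos2\theta>0$. While $f$ increases,

$$V-p_t=1-\cos\theta+\tfrac12\cos2\theta+O(\beta)\ge\tfrac14-O(\beta)>0.$$

While $f$ decreases, $V-p_t\ge\frac12-O(\beta)>0$. Afterwards the body is a disk of radius less than $1$ with a fixed center, and it shrinks to a point in finite time. So this is a plan.

Its rear point at time $\tau$ has abscissa $V\tau-\rho+\beta$, where $\rho\le1+\beta^2$. Since $\delta\tau\le\mu$, this exceeds $1+w\tau$ by at least

$$\beta-\beta^2-\mu-c_0\mu^{1/3}.$$

This is positive for small $\mu_0$, because $c_0\le1/8$. ∎

### D. The Competitive Ratio

The *competitive ratio* of a protocol on $[0,V]$ is $\sup_{0\le w\le V}T(w)/T^*(w)$. It compares the team with one that is told the true speed.

**Theorem 4.** *Take the limit (1), and then let $\delta\to0$, with $V=1-\delta$ and $\Lambda=\ln(1/\delta)$. Uniformly in $w\in[0,V]$, every protocol that covers $V$ satisfies*

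$$T(w)\ge\Big(1-O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big)M_V(w). \tag{14}$$

*The optimal competitive ratio on $[0,V]$, and that of the protocol of Theorem 2, are both*

$$\frac{\Lambda}{\ln\Lambda-1-\ln2+o(1)}.$$

*Proof.* By (2), $T^*(V)=\Lambda-1+o(1)$. So (14) holds if $T(w)\ge\Lambda-3\ln\Lambda$. Otherwise $(\delta e^{T(w)})^{1/3}\le1/\Lambda$, and Theorem 1 gives $T(w)\ge(2-C_0/\Lambda)/(1-w)$. This again implies (14).

Put $w_0=1-2/\Lambda$. Then $T^*(w_0)=\ln\Lambda-1-\ln2+o(1)$ and $M_V(w_0)=\Lambda-O(1)$. Applying (14) at $w_0$ gives the lower bound on the ratio. A protocol that does not cover $V$ has infinite ratio.

The integral in (2) shows that $T^*(w)$ increases and $(1-w)T^*(w)$ decreases. Use $M_V(w)\le\Lambda$ for $w\ge w_0$, and $M_V(w)\le2/(1-w)$ for $w\le w_0$. In both cases $M_V(w)/T^*(w)\le\Lambda/T^*(w_0)$. Theorem 2 now gives the upper bound. ∎

### E. Numerical Results

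The table evaluates the limiting formulas in units of $R_0/W$. The two middle protocols are tuned to $V=0.999$.

| $w/W$ | Optimum, speed known | Concentric sweeps | Drifting sweeps (upper bound) | Optimum, universal |
|---|---|---|---|---|
| 0 | 0.50 | 5.92 | 2.00 | 2.00 |
| 0.25 | 0.60 | 5.92 | 2.67 | 2.67 |
| 0.5 | 0.77 | 5.92 | 4.00 | 4.00 |
| 0.9 | 1.73 | 5.92 | 5.92 | 20 |
| 0.99 | 3.69 | 5.92 | 5.92 | 200 |

Drifting helps most when the design speed is close to critical and the actual evaders are slow.

## V. Conclusions and Future Research Directions

In the short-sensor limit, guaranteed detection does not require a known bound on the evaders' speed. One drifting pincer protocol handles every subcritical speed $w$ in time $2R_0/(W-w)$, and no protocol with the same coverage improves this time at any speed. Giving up the top fraction $\delta$ of the speed range saves time of exact order $\delta^{1/3}$ at each fixed speed.

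We have not estimated how small $r$ must be for a given $\delta$, and a rate of convergence would help in designing finite systems. The exact value of $T_V(w)$ for $w<V<1$ also remains open. A further question is whether non-circular initial regions admit one universal protocol that is optimal at all speeds.
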